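\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\NC}{\operatorname{NC}}
\newcommand{\Cl}{\operatorname{C}}
\newcommand{\core}{\operatorname{core}}
\newcommand{\Bin}{\operatorname{Bin}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{theorem*}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Randomized Generation from Noisy Examples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{rr} proved that a hypothesis class is uniformly noise-dependent generatable exactly when its Noisy Closure dimension is finite at every noise-level. \citet{lz} showed that it is enough to check level one. Both results concern generators that never fail. We extend the theory to randomized generators that may fail with probability $\delta$ against an adaptive adversary, and recover the earlier results at $\delta=0$. We show that generation with high probability at all noise-levels is characterized by a \emph{noiseless} dimension. We then prove a gap theorem for the sample complexity at noise-level $n\ge1$. Either it stays bounded as $\delta\to0$, and its limit is given by an exact piecewise linear formula in $n$, or it is at least $\frac{n+1}{2e}\delta^{-n/(n+1)}$ along a sequence $\delta\to0$. In particular, a logarithmic dependence on $1/\delta$ never occurs. The exponent is nearly optimal: using a lower bound for circuits of faulty threshold gates, we construct classes of the second kind with sample complexity at most $\delta^{-(n+1)/(n+2)-o(1)}$. Finally, against oblivious adversaries, the noise-levels form a strict hierarchy.
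\end{abstract}

\section{Introduction}

A generative model should produce valid examples that it has not been shown. \citet{km} formalized this task as a game in the tradition of \citet{gold}: an adversary streams elements of an unknown language, and the player must eventually output unseen elements of that language. \citet{lrt} studied \emph{uniform} generation, in which the number of examples the player needs may depend only on the hypothesis class $\Hcal$. They characterized it by finiteness of the Closure dimension $\Cl(\Hcal)$.

\citet{rr} allowed the adversary to insert $n$ negative examples, with $n$ hidden from the player. Their main theorem says that uniform noise-dependent generation is possible if and only if the Noisy Closure dimension $\NC_n(\Hcal)$ is finite for every $n$. \citet{lz} reduced this condition to $\NC_1(\Hcal)<\infty$. It cannot be reduced to $\Cl(\Hcal)<\infty$, because there are classes with $\Cl(\Hcal)=0$ and $\NC_1(\Hcal)=\infty$ \citep[Lemma 3.5]{rr}.

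These results demand certainty, whereas guarantees in learning theory usually allow a small probability of failure. We ask which classes tolerate noise when such a failure is allowed, and how many examples they require. Let $m(n,\delta)$ be the number of distinct examples after which some randomized generator, facing at most $n$ noisy examples, makes no further error with probability at least $1-\delta$. The adversary may react to the generator's past outputs. The results above are about $m(n,0)$. Our contributions are as follows.

\begin{itemize}
\item[(1)] We show that $m(n,\delta)=\NC_{n,\delta}(\Hcal)+1$ for a dimension $\NC_{n,\delta}$ that equals $\NC_n$ at $\delta=0$. For generation with high probability, only level zero matters.

\begin{theorem*}[Informal]
A class is uniformly noise-dependent generatable with high probability if and only if $\NC_{0,\delta}(\Hcal)<\infty$ for all $\delta>0$. In particular, $\Cl(\Hcal)<\infty$ suffices. In that case $m(n,\delta)\le\lceil n(\Cl(\Hcal)+1)/\delta\rceil$ for $n\ge1$, which is asymptotically optimal in the worst case.
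\end{theorem*}

\item[(2)] We compute the sample complexity exactly when it does not depend on the confidence. This includes the original deterministic setting.

\begin{theorem*}[Informal]
Each of $m(n,0)$ and $\lim_{\delta\downarrow0}m(n,\delta)$ is either identically zero, infinite for all $n\ge1$, or of the form $1+\max_i(k_in+b_i)$ for finitely many integers $k_i\ge1$ and $b_i\ge0$. Every function of the last form occurs.
\end{theorem*}

\item[(3)] We show that for all other classes, confidence has a polynomial price.

\begin{theorem*}[Informal]
If $m(1,\delta)$ is unbounded as $\delta\downarrow0$, then along a sequence $\delta\to0$ we have $m(n,\delta)\ge\frac{n+1}{2e}\delta^{-n/(n+1)}$ for all $n\ge1$.
\end{theorem*}

Thus a generator that handles one noisy example from $o(\delta^{-1/2})$ examples can be turned into one that handles $n$ noisy examples from $O(n)$ examples, at any confidence. For uniformly generatable classes, the bound matches (1) up to a factor $O(\Cl(\Hcal)+1)$ once $n\ge\ln(1/\delta)$.

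\item[(4)] We show that the exponent in (3) is close to optimal for every fixed $n$. In particular, it cannot be replaced by $1$.

\begin{theorem*}[Informal]
For every $n\ge1$ there is a class with $\Cl(\Hcal)=0$ for which $m(n,\delta)$ is unbounded but at most $\delta^{-(n+1)/(n+2)-o(1)}$.
\end{theorem*}

\item[(5)] We consider adversaries that fix the stream in advance. For uniformly generatable classes, this changes $\delta$ by at most a factor $\Cl(\Hcal)+1$. For general classes, the collapse of noise-levels fails: for every $n$, some class tolerates $n$ noisy examples but not $n+1$.
\end{itemize}

The proof of (1) is a subsampling argument. For (2) and (3), we treat a generator as an error-correcting gate and run it on synthetic examples. The main technical work is in (4), where we must show that no circuit of such gates, of any size or depth, drives the error to zero.

\subsection{Related Work}

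\noindent\textbf{Generation from Noisy Examples.}
The closest works are \citet{rr} and \citet{lz}. The latter obtain their collapse from the inequality $\NC_{n-1}\ge\lfloor\sqrt{\NC_n}\rfloor$ for $n\ge2$, and also characterize non-uniform noise-dependent generation. For finite classes, noise adds at most $n|\Hcal|$ to the sample complexity \citep{rr,bc}, and \citet{bc} develop such bounds for several families of formal languages. For generation in the limit, \citet{bpz} prove a strict hierarchy of noise-levels and \citet{mvyz} allow infinitely many noisy examples. \citet{kpr} bound the number of mistakes under noise.

\medskip
\noindent\textbf{Randomized and Private Generation.}
Randomized generators appear in the lower bounds of \citet{hkmv} and in the density guarantees of \citet{cai}. \citet{wy} characterize private uniform generation from clean examples, where the generator outputs an infinite set that is valid with probability one. Their analysis shows that the closure at noise-level $n$ of more than $\Cl(\Hcal)+hn$ positive examples is infinite, where $h$ is a Helly number. Theorem~\ref{thm:exact} is an exact counterpart of this bound. Like their lower bound, it uses examples common to all but one member of a minimal family. A link between tolerating one bad input and Helly-type properties is also classical in universal algebra \citep{bp}.

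\medskip
\noindent\textbf{Reliable Computation.}
Drawing a small subsample in the hope that it is clean is the idea behind RANSAC \citep{fb}. Our gap theorem adapts the restoring step of \citet{vn}. Noise thresholds for faulty gates are studied by \citet{hw} and \citet{es}, among others, for bounded fan-in and symmetric faults. Our gates have one-sided faults whose probability vanishes as the fan-in grows, and we analyze them directly.

\section{Preliminaries}

Let $\Xcal$ be a countably infinite example space with a fixed enumeration, and let $\Hcal\subseteq\{0,1\}^{\Xcal}$ be nonempty. We identify each hypothesis with its support. For $\Fcal\subseteq\Hcal$, put $\core(\Fcal):=\bigcap_{h\in\Fcal}h$, with $\core(\emptyset):=\Xcal$. For finite $S\subseteq\Xcal$ and an integer $n\ge0$, put
\[
\Hcal(S;n):=\{h\in\Hcal:|S\setminus h|\le n\}.
\]
To \emph{play from} an infinite set means to output its first element that has not appeared in the stream. The following assumption is in force throughout.

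\begin{assumption}[Uniformly Unbounded Support \citep{lrt}]
Every $h\in\Hcal$ is infinite.
\end{assumption}

\subsection{Generatability}

A \emph{generator} $\Gcal$ maps a finite sequence of examples and a private random seed, measurably, to an example. An \emph{adversary} consists of a target $h\in\Hcal$ and a rule for choosing examples. In round $t=0,1,\dots$, the generator outputs $\hat x_t=\Gcal(x_{1:t})$, and then the adversary chooses $x_{t+1}$ as a function of $\hat x_0,\dots,\hat x_t$. The adversary has \emph{noise-level $n$} if, in every play, at most $n$ terms of the stream lie outside $h$. It is \emph{oblivious} if it ignores the outputs. With $S_t:=\{x_1,\dots,x_t\}$, the generator \emph{errs} in round $t$ if $\hat x_t\notin h\setminus S_t$.

\begin{definition}[Sample Complexity]
Let $n\ge0$ and $\delta\in[0,1)$. A generator is \emph{$(n,\delta)$-correct after $d$ examples} if, against every adversary of noise-level $n$, the probability that it errs in some round with $|S_t|\ge d$ is at most $\delta$. We write $m(n,\delta)$ for the least integer $d\ge0$ for which such a generator exists, and $m(n,\delta)=\infty$ if there is none.
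\end{definition}

\subsubsection{Deterministic Generation}

A class is \emph{uniformly noise-dependent generatable} \citep{rr} if one deterministic generator is, for each $n$, $(n,0)$-correct after finitely many examples. Against a deterministic generator, adaptive and oblivious adversaries are equally powerful. The Noisy Closure dimension is
\[
\NC_n(\Hcal):=\sup\{|S|: S\text{ is finite and }\core(\Hcal(S;n))\text{ is finite}\},
\]
and $\Cl(\Hcal):=\NC_0(\Hcal)$. In defining dimensions we set $\sup\emptyset=-1$. This differs from the convention of \citet{rr} only when $\core(\Hcal)$ is infinite.

\subsubsection{Randomized Generation}

\begin{definition}[Uniform Noise-dependent Generatability with High Probability]\label{def:whp}
A class is \emph{uniformly noise-dependent generatable with high probability} if there is one generator which, for every $n\ge0$ and $\delta\in(0,1)$, is $(n,\delta)$-correct after finitely many examples.
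\end{definition}

The generator is told neither $n$ nor $\delta$. Restricting Definition~\ref{def:whp} to deterministic generators gives back the definition of \citet{rr}.

\section{Characterizations of Randomized Noisy Generation}

\subsection{Uniform Noise-dependent Generatability with High Probability}

We first replace the closure by a random set that is valid with high probability.

\begin{definition}[$(n,\delta)$-Noisy Closure dimension]
A \emph{$\delta$-witness} for $\Fcal\subseteq\Hcal$ is a random infinite set $Z\subseteq\Xcal$ such that $\Pr[Z\not\subseteq h]\le\delta$ for every $h\in\Fcal$. The \emph{risk} $\rho(\Fcal)$ is the infimum of the $\delta\ge0$ for which $\Fcal$ has a $\delta$-witness. Put
\[
\NC_{n,\delta}(\Hcal):=\sup\{|S|: S\text{ is finite and }\Hcal(S;n)\text{ has no $\delta$-witness}\}.
\]
\end{definition}

If $Z$ is a $0$-witness for $\Fcal$, then every $x$ with $\Pr[x\in Z]>0$ lies in $\core(\Fcal)$. There are infinitely many such $x$ because $\Xcal$ is countable. Conversely, an infinite core is a $0$-witness. Hence $\NC_{n,0}=\NC_n$.

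The next lemma feeds a generator its own outputs, a device also used in Algorithm 1 of \citet{rr}.

\begin{lemma}[Sample Complexity Equals Dimension]\label{lem:dim}
For every generator $\Gcal$ and finite set $S$, there is a random infinite set $Z(\Gcal,S)$ which is a $\delta$-witness for $\Hcal(S;n)$ whenever $\Gcal$ is $(n,\delta)$-correct after $|S|$ examples. Moreover, $m(n,\delta)=\NC_{n,\delta}(\Hcal)+1$.
\end{lemma}

\begin{proof}
Give $\Gcal$ the elements of $S$ in order, and from then on give it its latest output. Let $Z(\Gcal,S)$ be the set of outputs from round $|S|$ onward, replaced by $\Xcal$ if that set is finite. Fix $h\in\Hcal(S;n)$. Consider the adversary that acts in the same way, except that it presents a fixed element of $h$ in place of any output outside $h$. This adversary has noise-level $n$. With probability at least $1-\delta$, the generator makes no error against it from round $|S|$ onward. On that event the two runs coincide, and the outputs are distinct elements of $h$. This proves the first claim, and with it $m(n,\delta)\ge\NC_{n,\delta}(\Hcal)+1$.

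For the reverse inequality, wait until $|S_t|=\NC_{n,\delta}(\Hcal)+1$, draw a $\delta$-witness for $\Hcal(S_t;n)$ with fresh randomness, and play from it forever.
\end{proof}

At $\delta=0$ this generator can be taken to be deterministic, so $m(n,0)$ is the deterministic sample complexity.

\begin{theorem}[Characterization of Generatability with High Probability]\label{thm:char}
A class $\Hcal$ is uniformly noise-dependent generatable with high probability if and only if $\NC_{0,\delta}(\Hcal)<\infty$ for every $\delta\in(0,1)$. Furthermore:
\begin{enumerate}
\item[(a)] $m(n,\delta+\varepsilon)\le\lceil n\,m(0,\delta)/\varepsilon\rceil$ whenever $n\ge1$, $\delta\ge0$, $\varepsilon>0$ and $\delta+\varepsilon<1$.
\item[(b)] If $k:=\Cl(\Hcal)+1$ is finite, then a single generator is $(0,0)$-correct after $k$ examples and $(n,\delta)$-correct after $4nk/\delta$ examples, for all $n\ge1$ and $\delta\in(0,1)$.
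\end{enumerate}
\end{theorem}

\begin{proof}
Necessity follows from Lemma~\ref{lem:dim}. For the rest, suppose $|S|\ge k\ge m(0,\delta)$ with $k\ge1$. Choose a uniformly random $k$-subset $T\subseteq S$, and then draw a $\delta$-witness $Z$ for $\Hcal(T;0)$. For every $n$ and $h\in\Hcal(S;n)$,
\begin{equation}\label{eq:sub}
\Pr[Z\not\subseteq h]\le\delta+\Pr[T\not\subseteq h]\le\delta+\frac{nk}{|S|}.
\end{equation}
This gives (a). (If $m(0,\delta)=0$, then $\Hcal$ itself has a $\delta$-witness and (a) is immediate. The same applies to (b) when $k=0$.)

For sufficiency, put $k_j:=\max\{1,m(0,2^{-j-1})\}$ and $s_j:=2^jk_j$ for $j\ge0$. The $s_j$ are finite and strictly increasing. Epoch $j$ starts when $|S_t|$ first equals $s_j$. The generator then draws $Z$ as above with fresh randomness, using $S=S_t$, $k=k_j$ and $\delta=2^{-j-1}$. It plays from $Z$ until the next epoch. By \eqref{eq:sub}, conditionally on the past, it errs in epoch $j$ with probability at most $2^{-j-1}+n2^{-j}$. So the probability of any error once $|S_t|\ge s_j$ is at most $(2n+1)2^{-j}$, which tends to $0$.

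For (b), use $k_j=k$ and $0$-witnesses in every epoch. The probability of any error once $|S_t|\ge2^jk$ is then at most $2n2^{-j}$. For $n\ge1$, the least $j$ with $2n2^{-j}\le\delta$ satisfies $2^j\le4n/\delta$.
\end{proof}

Subsampling is exactly optimal in the worst case. We defer the proof to Appendix~\ref{app:worst}.

\begin{lemma}[Worst Case for a Given Closure Dimension]\label{lem:worst}
Let $k\ge1$. Every class with $\Cl(\Hcal)=k-1$ satisfies
\[
m(n,\delta)\le\inf\Bigl\{s\ge n+k:\tbinom{s-n}{k}\big/\tbinom{s}{k}\ge1-\delta\Bigr\},
\]
and one countable class with $\Cl(\Hcal)=k-1$ attains equality for all $n$ and $\delta$. For fixed $n\ge1$, the right-hand side is $(1+o(1))nk/\delta$ as $\delta\downarrow0$.
\end{lemma}

\subsection{Confidence-independent Generatability}

Put $m(n,0^+):=\sup_{\delta>0}m(n,\delta)$. We call $\Hcal$ \emph{confidence-independent generatable} if $m(n,0^+)<\infty$ for all $n$. This is strictly weaker than deterministic generatability. For example, partition $\Xcal$ into infinite sets $A_1,A_2,\dots$ and take $\Hcal=\{\Xcal\setminus A_i:i\ge1\}$. Samples with at most one point in each $A_i$ show that $\NC_1(\Hcal)=\infty$. On the other hand, a uniform choice among $A_1,\dots,A_M$ is a $\frac1M$-witness for $\Hcal$, so $m(n,0^+)=0$.

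We treat $m(n,0)$ and $m(n,0^+)$ together. Call $\Fcal$ \emph{$0$-good} if its core is infinite, and \emph{$0^+$-good} if $\rho(\Fcal)=0$. Both properties pass to subclasses. For $\ast\in\{0,0^+\}$, Lemma~\ref{lem:dim} gives
\begin{equation}\label{eq:star}
m(n,\ast)=1+\sup\{|S|:\Hcal(S;n)\text{ is not $\ast$-good}\}.
\end{equation}
In particular, if $\Hcal$ is $\ast$-good then $m(n,\ast)=0$ for all $n$.

\begin{definition}[Obstruction]
Fix $\ast\in\{0,0^+\}$. A \emph{$k$-obstruction} is a tuple of $k\ge1$ subclasses of $\Hcal$ whose union is not $\ast$-good, although the union of any $k-1$ of them is. Its core is the core of the union, which is finite. Let $b_k$ be the supremum of the sizes of the cores of $k$-obstructions, with $b_k=-\infty$ if there are none.
\end{definition}

\begin{theorem}[Exact Sample Complexity]\label{thm:exact}
Let $\ast\in\{0,0^+\}$, and suppose $\Hcal$ is not $\ast$-good. Then for every $n\ge0$,
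\[
m(n,\ast)=1+\sup_{k\ge1}\,(kn+b_k).
\]
If $m(1,\ast)<\infty$, then there is a largest $\kappa$ for which a $\kappa$-obstruction exists, $m(n,\ast)$ is finite for all $n$, and $m(n,\ast)=\kappa n+b_\kappa+1$ for all $n\ge m(0,\ast)$.
\end{theorem}

\begin{proof}
Suppose $\Hcal(S;n)$ is not good. Partition it into finitely many parts according to the value of $S\setminus h$. A minimal collection of parts whose union is not good is a $k$-obstruction for some $k$. Each part omits at most $n$ points of $S$, so the core of the obstruction contains all but at most $kn$ points of $S$. Hence $|S|\le kn+b_k$, and \eqref{eq:star} gives the upper bound.

Now let $(\Fcal_1,\dots,\Fcal_k)$ be an obstruction with union $\Fcal$ and core $B$. Suppose for contradiction that $m(n,\ast)\le kn+|B|$. Take $\varepsilon=0$ if $\ast=0$, and any $\varepsilon>0$ otherwise. For each $i$, draw an $\varepsilon$-witness $Z_i$ for $\bigcup_{j\ne i}\Fcal_j$. Starting from $B$, add the first $n$ unused elements of $Z_i$ for $i=1,\dots,k$. This yields a random set $S$ of size $kn+|B|$.

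If $h\in\Fcal_j$, then with probability at least $1-k\varepsilon$ we have $Z_i\subseteq h$ for all $i\ne j$, and hence $h\in\Hcal(S;n)$. By \eqref{eq:star}, $\Hcal(S;n)$ is good for every value of $S$. Drawing $S$ and then an $\varepsilon$-witness for $\Hcal(S;n)$ therefore gives a $(k+1)\varepsilon$-witness for $\Fcal$. So $\Fcal$ is good, a contradiction.

Finally, if $m(1,\ast)<\infty$, the formula at $n=1$ bounds both $k$ and $b_k$ over all obstructions. The formula at $n=0$ gives $b_k<m(0,\ast)$. Thus $kn+b_k\le\kappa n$ whenever $k<\kappa$ and $n\ge m(0,\ast)$.
\end{proof}

The generator does not need to know $n$. On reaching $s$ distinct examples, it takes the largest $n'$ with $m(n',\ast)\le s$, if there is one, and plays from a witness for $\Hcal(S_t;n')$. For $\ast=0$ it uses the core. For $\ast=0^+$ and a target failure probability $\delta$, it uses a $2^{-s-1}\delta$-witness. The case $\ast=0$ therefore contains the characterizations of uniform noise-dependent generatability in \citet{rr} and \citet{lz}.

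There are no further constraints on the dependence on $n$, as we show in Appendix~\ref{app:profiles}.

\begin{corollary}[All Profiles Occur]\label{cor:profiles}
For every finite nonempty set $P$ of integer pairs $(k,b)$ with $k\ge1$ and $b\ge0$, there is a countable class with $m(n,0)=m(n,0^+)=1+\max_{(k,b)\in P}(kn+b)$ for all $n\ge0$.
\end{corollary}

\subsection{Confidence-dependent Generatability}

We turn to the classes whose sample complexity is finite for each $\delta>0$ but unbounded. The key observation is that a generator can be used to improve a witness, while no witness can do better than the risk.

\begin{lemma}[Restoration]\label{lem:restore}
If some $\Fcal\subseteq\Hcal$ has risk $p>0$, then for $\delta=p/2$ and every $n\ge1$,
\[
m(n,\delta)\ge\frac{n+1}{2e}\,\delta^{-n/(n+1)}.
\]
\end{lemma}

\begin{proof}
Assume $d:=m(n,\delta)$ is finite, and let $q>p$. Draw independent $q$-witnesses $Z_1,\dots,Z_d$ for $\Fcal$. Form a set $S$ of size $d$ by taking the first unused element of each. For $h\in\Fcal$, we can have $|S\setminus h|>n$ only if $n+1$ of the independent events $Z_i\not\subseteq h$ occur. Drawing a $\delta$-witness for $\Hcal(S;n)$ thus shows that $p\le\delta+\binom d{n+1}q^{n+1}$. Letting $q\downarrow p=2\delta$ gives
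\[
\delta\le\binom{d}{n+1}(2\delta)^{n+1}\le\Bigl(\frac{2e\,d\,\delta}{n+1}\Bigr)^{n+1},
\]
which rearranges to the claim.
\end{proof}

\begin{theorem}[Gap Theorem]\label{thm:gap}
Every class $\Hcal$ satisfies exactly one of the following.
\begin{enumerate}
\item[(I)] There are constants $\kappa,b$ such that $m(n,\delta)\le\kappa n+b$ for all $n\ge0$ and $\delta>0$.
\item[(II)] $\Hcal$ is uniformly noise-dependent generatable with high probability, and there is a sequence $\delta_i\downarrow0$ such that
\[
m(n,\delta_i)\ge\frac{n+1}{2e}\,\delta_i^{-n/(n+1)}\qquad\text{for all $i$ and all $n\ge1$.}
\]
\item[(III)] $m(0,\delta)=\infty$ for some $\delta>0$.
\end{enumerate}
Moreover, in case (II), for every $n\ge1$ and $\delta\in(0,1)$, a generator that is both $(0,0)$-correct and $(n,\delta)$-correct after $d$ examples, with $d$ an integer, must have $d>n(1/\delta-1)$.
\end{theorem}

\begin{proof}
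The cases are mutually exclusive. Suppose (I) and (III) fail. By Theorem~\ref{thm:char}, $\Hcal$ is generatable with high probability, so $m(1,\delta)<\infty$ for all $\delta>0$. By Theorem~\ref{thm:exact}, $m(1,0^+)=\infty$, so there are arbitrarily large $S$ with $\rho(\Hcal(S;1))>0$. This risk is at most $\delta$ once $|S|\ge m(1,\delta)$. Hence $\Hcal$ has subclasses of arbitrarily small positive risk, and Lemma~\ref{lem:restore} gives (II).

For the last statement, let $\Gcal$ be such a generator and put $k:=\lceil d/n\rceil$. Take $\Fcal$ of risk $p>0$ and let $q>p$. Form a set $S$ of size $kn\ge d$ by taking $n$ unused elements from each of $k$ independent $q$-witnesses for $\Fcal$. Then draw $Z(\Gcal,S)$ as in Lemma~\ref{lem:dim}.

Fix $h\in\Fcal$. If all $k$ witnesses lie in $h$, then $Z(\Gcal,S)\subseteq h$ almost surely. If exactly one does not, then $Z(\Gcal,S)\not\subseteq h$ with probability at most $\delta$. At least two lie outside $h$ with probability at most $k^2q^2$. So $p\le kq\delta+k^2q^2$, and letting $q\downarrow p$ gives $1\le k\delta+k^2p$. As $p$ can be arbitrarily small, $k\ge1/\delta$. Thus $d>n(k-1)\ge n(1/\delta-1)$.
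\end{proof}

Suppose $\Hcal$ is in case (II) and $\Cl(\Hcal)<\infty$. By Theorem~\ref{thm:char}(b), the optimal sample complexity of generators that are also $(0,0)$-correct is $\Theta(n/\delta)$ for all $n\ge1$ and $0<\delta\le1/2$. For unrestricted generators, $m(n,\delta_i)=\Theta(n/\delta_i)$ whenever $n\ge\ln(1/\delta_i)$. In both statements the constants depend only on $\Cl(\Hcal)$.

The gap theorem also gives a version of the collapse of \citet{lz} that tolerates failures.

\begin{corollary}[Robust Collapse]
If $m(n,\delta)=o(\delta^{-n/(n+1)})$ as $\delta\downarrow0$ for a single $n\ge1$, then $\Hcal$ is confidence-independent generatable, with sample complexity at most linear in the noise-level.
\end{corollary}

\begin{proof}
The hypothesis excludes (II). It excludes (III) because $m$ is non-decreasing in $n$ and non-increasing in $\delta$.
\end{proof}

It is natural to guess that the true exponent in case (II) is $1$ for every $n$. The next theorem refutes this. It places the best possible exponent between $\frac n{n+1}$ and $\frac{n+1}{n+2}$.

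\begin{theorem}[Near-optimality of the Exponent]\label{thm:sharp}
For every $n\ge1$, there is a class in case (II) with $\Cl(\Hcal)=0$ and
\[
m(n,\delta)\le\delta^{-\frac{n+1}{n+2}-o(1)}\qquad\text{as }\delta\downarrow0.
\]
\end{theorem}

In the construction, each large sample comes with a group of new examples, almost all of which are positive if the sample has at most $n$ noisy points. A random member of the group behaves like a threshold gate with a small fault probability. The new examples can appear in samples themselves, so the class contains all circuits built from these gates. We prove that no such circuit reduces the error probability of its inputs. The details are in Appendix~\ref{app:sharp}.

For this class, Theorem~\ref{thm:gap} gives $m(n+2,\delta_i)/m(n,\delta_i)\ge\delta_i^{-1/((n+2)(n+3))+o(1)}$. Two more noisy examples can therefore cost a factor polynomial in $1/\delta$, whereas in case (I) they add only a constant to $m(n,0^+)$.

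\subsection{Generatability against Oblivious Adversaries}

Let $m^{\mathrm{obl}}(n,\delta)$ be the sample complexity when only oblivious adversaries are allowed.

\begin{theorem}[Oblivious Adversaries]\label{thm:obl}
\leavevmode
\begin{enumerate}
\item[(a)] If $k:=\Cl(\Hcal)+1$ is finite and $k\delta<1$, then $m(n,k\delta)\le m^{\mathrm{obl}}(n,\delta)\le m(n,\delta)$.
\item[(b)] For every $n\ge0$, there is a countable class such that $m^{\mathrm{obl}}(n,\delta)<\infty$ and $m^{\mathrm{obl}}(n+1,\delta)=\infty$ for all $\delta\in(0,1)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:obl}. By (a), for uniformly generatable classes, the gap between (I) and (II) persists against oblivious adversaries up to constants, and so does Theorem~\ref{thm:sharp}. By (b), the equivalence of noisy and noiseless generation in Theorem~\ref{thm:char} does require adaptivity for general classes.

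\section{Discussion and Open Questions}

Once a small probability of failure is allowed, noise no longer affects which classes can be generated uniformly against adaptive adversaries. It affects the price of confidence, which is either bounded or at least polynomial along a sequence. We leave two questions open.

\medskip
\noindent\textbf{The Exact Exponent.}
For fixed $n$, Theorems~\ref{thm:gap} and~\ref{thm:sharp} do not match. At $n=1$, they place the optimal exponent in $[1/2,2/3]$. Is $n/(n+1)$ the right value?

\medskip
\noindent\textbf{Oblivious Adversaries and Infinite Closure Dimension.}
Which classes satisfy Definition~\ref{def:whp} against oblivious adversaries? Theorem~\ref{thm:obl}(b) shows that generatability at one fixed noise-level is not sufficient.

\appendix

\section{Proof of Lemma \ref{lem:worst}}\label{app:worst}

\begin{proof}
A uniformly random $k$-subset of an $s$-set avoids $n$ given points with probability $\binom{s-n}k/\binom sk$. The upper bound thus follows from the first inequality in \eqref{eq:sub}, applied with $0$-witnesses. The ratio is $1-nk/s+O(s^{-2})$, which gives the asymptotics.

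For equality, let $\Xcal$ be the disjoint union of $\mathbb N$ and of infinite sets $A_T$, one for each $k$-subset $T\subseteq\mathbb N$. For every finite $E\subseteq\mathbb N$, include the hypothesis
\[
h_E:=(\mathbb N\setminus E)\cup\bigcup_{T\cap E=\emptyset}A_T.
\]
A hypothesis that contains $T$, or any point of $A_T$, contains all of $A_T$. Hence $\Cl(\Hcal)\le k-1$.

Let $S\subseteq\mathbb N$ have size $s$, and suppose $Z$ is a $\delta$-witness for $\Hcal(S;n)$. Let $y$ be the first element of $Z\setminus S$. Independently, let $E$ be a uniformly random subset of $S$ of size $\min\{n,s\}$, and put $E_M:=E\cup(\{1,\dots,M\}\setminus S)$. Since $h_{E_M}\in\Hcal(S;n)$,
\[
1-\delta\le\lim_{M\to\infty}\Pr[y\in h_{E_M}]=\Pr[y\in A_T\text{ for some }T\subseteq S\setminus E].
\]
The right-hand side is $0$ if $s<n+k$, and at most $\binom{s-n}k/\binom sk$ otherwise. This proves equality. Taking $n=\delta=0$ also gives $\Cl(\Hcal)=k-1$.
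\end{proof}

\section{Proof of Corollary \ref{cor:profiles}}\label{app:profiles}

\begin{proof}
We may assume that $P$ has at most one pair for each $k$. For each $(k,b)\in P$, build a component on its own domain, containing a set $B$ of size $b$.
\begin{itemize}
\item If $k\ge2$, add disjoint infinite sets $A_1,\dots,A_k$, and take the $k$ hypotheses $B\cup\bigcup_{i\ne j}A_i$.
\item If $k=1$, add distinct points $a_1,a_2,\dots$, and take the hypotheses $B\cup\{a_j,a_{j+1},\dots\}$ for $j\ge1$.
\end{itemize}
Let $\Hcal$ be the union of the components.

A subclass that meets two components contains two disjoint hypotheses, so its risk is at least $1/2$. A whole component with $k\ge2$ has risk at least $1/k$, since no infinite set lies in all of its $k$ hypotheses. An infinite subclass of the component with $k=1$ has risk $1$, since the first element of $Z\setminus B$ lies in only finitely many of its hypotheses. Every other subclass has an infinite core. So the two notions of goodness agree.

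It follows that an obstruction inside the component $(k,b)$ has at most $k$ members and core $B$, and that one with exactly $k$ members exists. An obstruction that meets two components has at most two members and an empty core. It contributes at most $2n$, and it exists only if some pair has $k\ge2$. Theorem~\ref{thm:exact} completes the proof.
\end{proof}

\begin{remark}
These components also show that the bound in case (II) of Theorem~\ref{thm:gap} need not hold for every $\delta$. Take the components $(k_i,0)$ for a sequence $2\le k_1<k_2<\cdots$. The resulting class has $\Cl(\Hcal)=0$ and subclasses of risk $1/k_i$, so it is in case (II). A sample of more than $nk_i+n$ points identifies the component. If that component has index at most $i$, then one of its sets $A_j$ holds more than $n$ sample points and is surely valid. Otherwise, a uniformly random one of its sets is a $1/k_{i+1}$-witness. Hence $m(n,1/k_{i+1})\le nk_i+n+1$, however fast the $k_i$ grow.
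\end{remark}

\section{Proof of Theorem \ref{thm:sharp}}\label{app:sharp}

Fix $n\ge1$. For $j\ge0$, put $\tau_j:=4n\cdot2^{j^2}$, and define $\mu_j\in(0,1)$ by
\[
\Pr[\Bin(\tau_j,\mu_j)>n]=3n/\tau_j.
\]
The $\mu_j$ are decreasing. Splitting the trials into $n+1$ groups gives
\[
\bigl(1-e^{-\mu_j\lfloor\tau_j/(n+1)\rfloor}\bigr)^{n+1}\le3n/\tau_j,
\]
and therefore, with a constant depending on $n$,
\begin{equation}\label{eq:mu}
\mu_j=O\bigl(\tau_j^{-(n+2)/(n+1)}\bigr).
\end{equation}
Define
\[
\varphi_j(\varepsilon):=\Pr[\Bin(\tau_j,\varepsilon)>n]-\sum_{i\ge j}\frac n{\tau_i},
\qquad w(i,j):=8^{\,i-j+1}\tau_i.
\]
Since $\tau_{i+1}\ge2\tau_i$, we have
\begin{equation}\label{eq:phi}
\varphi_j(\mu_j)\ge\frac n{\tau_j},\qquad
\varphi_{j+1}(\varepsilon)-\frac n{\tau_j}\ge\varphi_j(\varepsilon).
\end{equation}
We also need an averaging bound. Suppose $\tau$ events each have probability at least $p$, and let $r$ be the probability that more than $n$ of them occur. The expected number that occur is at most $r\tau+(1-r)n$, so
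\begin{equation}\label{eq:avg}
p\le r+(1-r)\frac n\tau.
\end{equation}

\subsection{Circuits of Faulty Threshold Gates}

Consider a finite, totally ordered set of \emph{nodes}. Each node owns finitely many \emph{coins}, and all coins fire independently. A \emph{circuit} is a subset of the nodes, divided into leaves and gates, with the following data.
\begin{itemize}
\item Each leaf $u$ has a failure event. This event is determined by the coins of the nodes $\le u$, whether or not those nodes belong to the circuit. The leaf is \emph{$\varepsilon$-noisy} if it owns a coin of probability at least $\varepsilon$ whose firing makes it fail.
\item Each gate has a \emph{scale} $i\ge0$ and a set of \emph{inputs}, which are earlier nodes of the circuit. Some of its own coins are \emph{active}, and each of these has probability $\mu_i$. The gate fails if and only if an active coin fires or more than $n$ of its inputs fail.
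\end{itemize}
A circuit has \emph{level $j$} if all leaves are $\mu_j$-noisy, all gates have scale at least $j$, and each gate of scale $i$ has at least $w(i,j)$ inputs and at least $2^{i-j}$ active coins. It is a \emph{wide} circuit of level $j$ if, in addition, each gate of scale $i$ has at least $2w(i,j)$ inputs.

To \emph{cut} a gate is to make it a leaf with the same failure event. A cut gate of scale $j$ with an active coin is $\mu_j$-noisy. Deleting inputs, deactivating coins, or shrinking the failure events of leaves can only shrink the failure events of gates.

\begin{lemma}[Circuits Do Not Reduce Error]\label{lem:circuit}
In a circuit of level $j$:
\begin{enumerate}
\item[(a)] If every leaf fails with probability at least $p$, then so does every gate.
\item[(b)] If the circuit is wide and every leaf is $\varepsilon$-noisy, then every gate fails with probability at least $\varphi_j(\varepsilon)$.
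\end{enumerate}
\end{lemma}

By \eqref{eq:avg}, a gate of scale $j$ lowers the failure probability by at most $n/\tau_j$. We split the circuit below that gate into an early part and a late part, and show that independent faults in the late part make up this loss.

\begin{proof}
Fix an upper bound $J$ on the scales and use downward induction on $j$. For $j>J$ there are no gates. Assume that (a) and (b) hold at level $j+1$. We first record a consequence.

\smallskip
\noindent\emph{Claim. In a wide circuit of level $j+1$ with $\varepsilon$-noisy leaves, among any $2\tau_j$ nodes, more than $n$ fail with probability at least $\varphi_j(\varepsilon)$.}

\smallskip
If $\tau_j$ of the nodes are leaves, their independent coins give probability at least $\Pr[\Bin(\tau_j,\varepsilon)>n]$. Otherwise $\tau_j$ of them are gates. Then (b) at level $j+1$, \eqref{eq:avg} and \eqref{eq:phi} give probability at least $\varphi_{j+1}(\varepsilon)-n/\tau_j\ge\varphi_j(\varepsilon)$. This proves the claim.

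\smallskip
\noindent\emph{Proof of (a) at level $j$.}
Call the leaves and the gates of scale $j$ \emph{low}, and the other gates \emph{high}. We proceed along the order of the nodes. Let $g$ be a gate, and suppose all earlier nodes of the circuit fail with probability at least $p$. Let $D$ consist of these earlier nodes, with all low gates cut. Then $D$ has level $j+1$. If $g$ is high, add it to $D$ and apply (a) at level $j+1$.

Suppose $g$ has scale $j$. Give each node $v$ of $D$ a label $\ell(v)$, which is a low node. If $v$ is low, then $\ell(v):=v$. If $v$ is high, then $\ell(v)$ is a median of the labels of its inputs. That is, $\ell(v)$ is one of those labels, at least half of the inputs have label $\le\ell(v)$, and at least half have label $\ge\ell(v)$. Note that $\ell(v)<v$ for high $v$. Let $u$ be a median of the labels of the inputs of $g$, and put
\[
D^-:=\{v\in D:\ell(v)\le u\},\qquad D^+:=\{v\in D:\ell(v)\ge u\}\setminus\{u\}.
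\]
We turn both sets into circuits as follows.
\begin{itemize}
\item In each of $D^-$ and $D^+$, a high gate keeps those inputs that lie in the same set. At scale $i$, this leaves at least $w(i,j)/2-1\ge2w(i,j+1)$ inputs.
\item The active coins of each high gate of scale $i$ are split into two parts of size at least $2^{i-j-1}$. Only the first part is active in $D^-$, and only the second in $D^+$.
\item Leaves of $D^-$ keep their failure events. A leaf of $D^+$ now fails exactly when a fixed coin that makes it $\mu_j$-noisy fires.
\end{itemize}
Both are wide circuits of level $j+1$ with $\mu_j$-noisy leaves. A node that fails in either of them also fails in the original circuit.

The two circuits are independent. Indeed, $D^-$ depends only on coins of nodes $\le u$ and on first-part coins of high gates. Every node of $D^+$ is later than $u$, so $D^+$ depends only on coins of low nodes later than $u$ and on second-part coins of high gates later than $u$. These two sets of coins are disjoint.

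The gate $g$ has at least $8\tau_j$ inputs, so at least $\tau_j$ of them lie in $D^-$ and at least $2\tau_j$ lie in $D^+$. Fix $\tau_j$ inputs in $D^-$, and let $r$ be the probability that more than $n$ of them fail in $D^-$. By (a) at level $j+1$ and \eqref{eq:avg}, we have $p\le r+(1-r)n/\tau_j$. By the claim, more than $n$ inputs of $g$ fail in $D^+$ with probability at least $\varphi_j(\mu_j)\ge n/\tau_j$. Either event makes $g$ fail. By independence, $g$ fails with probability at least $r+(1-r)n/\tau_j\ge p$.

\smallskip
\noindent\emph{Proof of (b) at level $j$.}
Color the leaves blue and the gates of scale $j$ red. Proceeding along the order, give each remaining gate a color shared by at least half of its inputs.

The blue nodes, with red inputs deleted, form a wide circuit of level $j+1$ with $\varepsilon$-noisy leaves, because $w(i,j)\ge2w(i,j+1)$. So every blue gate fails with probability at least $\varphi_{j+1}(\varepsilon)\ge\varphi_j(\varepsilon)$. By the claim, every gate of scale $j$ with at least half of its inputs blue also fails with probability at least $\varphi_j(\varepsilon)$.

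Cut these last gates, and delete the blue inputs of all other red gates. Each remaining red gate of scale $i$ keeps at least $w(i,j)$ inputs. The red nodes now form a circuit of level $j$ whose leaves fail with probability at least $\varphi_j(\varepsilon)$. Part (a) at level $j$, proved above, finishes the induction.
\end{proof}

\subsection{The Class}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Put $f_i:=w(i,0)$ and $\lambda_i:=2^i\mu_i$. We build one component for each $j$ with $2\mu_j<1$. Different components use disjoint nodes and disjoint examples.

\smallskip
\noindent\emph{Nodes of component $j$.}
Stage $0$ is a finite nonempty group of leaves. Each leaf has one coin of probability $\mu_j$ and fails when that coin fires. At stage $s+1$, consider every pair $(i,U)$ not treated before, where $i\ge j$ and $U$ is a set of $f_i$ nodes from stages at most $s$. For each such pair, add a finite nonempty group of gates of scale $i$ with input set $U$. Each of these gates has $2^i$ coins of probability $\mu_i$, all active. Every stage has countably many groups, and every node has finitely many ancestors.

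The \emph{quota} of the leaf group is $2\mu_j$, and the quota of a group of scale $i$ is $2\lambda_i$. A group \emph{overflows} if the fraction of its nodes that own a firing coin exceeds its quota. Each node owns a firing coin independently, with probability at most half the quota. By the law of large numbers, we can make the $l$-th group of stage $s$, for $l\ge1$, so large that it overflows with probability at most $\mu_j2^{-s-l-2}$. Then no group overflows with probability at least $1-\mu_j/2$.

\smallskip
\noindent\emph{Hypotheses.}
Call a set $W$ of nodes of component $j$ \emph{admissible} if it occupies at most the quota of the leaf group, and at most the quota of every group $(i,U)$ with $|U\cap W|\le n$. Give each node $v$ its own countably infinite set $A_v$ of examples, and let $\Xcal$ be the union of these sets. Let $\Fcal_j$ consist of the sets
\[
h_W:=\bigcup\{A_v: v\text{ is in component $j$ and }v\notin W\}
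\]
for admissible $W$. Each $h_W$ is infinite because $2\mu_j<1$. Put $\Hcal:=\bigcup_j\Fcal_j$. A hypothesis that contains a point of $A_v$ contains all of $A_v$, and $\core(\Hcal)=\emptyset$. Hence $\Cl(\Hcal)=0$.

\smallskip
\noindent\emph{The class is in case (II).}
Choosing $A_v$ for a uniformly random leaf $v$ gives a $2\mu_j$-witness for $\Fcal_j$. To bound the risk from below, flip all coins and let $W$ be the set of failing nodes. If no group overflows, then $W$ is admissible, since a gate with at most $n$ failing inputs fails only through its own coins. Every node, together with its ancestors and ordered compatibly with the stages, forms a circuit of level $j$. Lemma~\ref{lem:circuit}(a) therefore gives $\Pr[v\in W]\ge\mu_j$ for every node $v$ of the component. So for every $y\in\Xcal$,
\[
\Pr[W\text{ is admissible and }y\notin h_W]\ge\mu_j/2.
\]
Apply this to the first element of any random infinite set $Z$, drawn independently of $W$. It follows that some admissible $W$ has $\Pr[Z\not\subseteq h_W]\ge\mu_j/2$. Thus
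\[
\mu_j/2\le\rho(\Fcal_j)\le2\mu_j.
\]
These risks are positive and tend to $0$, so Lemma~\ref{lem:restore} and Theorem~\ref{thm:char} put $\Hcal$ in case (II).

\smallskip
\noindent\emph{Upper bound.}
Fix $i$ with $2\lambda_i<1$. Let $|S|\ge nf_i+n$, and suppose $\Hcal(S;n)\ne\emptyset$. Since $|S|>2n$, we have $\Hcal(S;n)\subseteq\Fcal_j$ for a single $j$, and at least $nf_i$ points of $S$ lie in component $j$. We find a $2\lambda_i$-witness for $\Hcal(S;n)$.
\begin{itemize}
\item If $j>i$, use a random leaf as above. This works because $2\mu_j\le2\lambda_i$.
\item If some $A_v$ contains more than $n$ points of $S$, then $A_v\subseteq\core(\Hcal(S;n))$.
\item Otherwise $i\ge j$, and there is a set $U$ of $f_i$ nodes $v$ of component $j$ with $A_v\cap S\neq\emptyset$. Every $h_W\in\Hcal(S;n)$ has $|U\cap W|\le n$. Use $A_v$ for a uniformly random $v$ in the group $(i,U)$.
\end{itemize}
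Hence $m(n,2\lambda_i)\le n(f_i+1)=\tau_i^{1+o(1)}$. Given a small $\delta$, take the least $i$ with $2\lambda_i\le\delta$. By \eqref{eq:mu} and $\tau_{i-1}=\tau_i^{1-o(1)}$,
\[
\delta<2\lambda_{i-1}\le\tau_i^{-(n+2)/(n+1)+o(1)}.
\]
It follows that $m(n,\delta)\le\delta^{-(n+1)/(n+2)-o(1)}$.
\end{proof}

\section{Proof of Theorem \ref{thm:obl}}\label{app:obl}

\begin{proof}[Proof of (a)]
The second inequality is immediate, and so is the case $k=0$. Let $\Gcal$ be $(n,\delta)$-correct after $d$ examples against oblivious adversaries, and let $|S|\ge d$. List $S$ in order and call $\Gcal$ a total of $k$ times, with a fresh seed each time, appending each output to the list. Let $T$ be the set of outputs. Put $Z:=\core(\Hcal(T;0))$ if $|T|=k$, and $Z:=\Xcal$ otherwise. Then $Z$ is infinite.

Fix $h\in\Hcal(S;n)$. As long as the outputs lie in $h$, the list is a prefix of a stream of noise-level $n$. So each call returns a new element of $h$ with conditional probability at least $1-\delta$. With probability at least $1-k\delta$, the set $T$ is a $k$-subset of $h$, and then $Z\subseteq h$. Lemma~\ref{lem:dim} gives $m(n,k\delta)\le d$.
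\end{proof}

\begin{proof}[Proof of (b)]
For each $r\ge n+2$, build a component on its own domain. The domain consists of a set $R_r$ of size $r^2$ and disjoint infinite sets $A_B$, one for each $r$-subset $B\subseteq R_r$. For every $E\subseteq R_r$ of size $n+1$, include the hypothesis
\[
h_E:=(R_r\setminus E)\cup\bigcup_{B\cap E\ne\emptyset}A_B.
\]

At noise-level $n+1$, the stream may begin with all of $R_r$, whatever $E$ is. For uniformly random $E$, any fixed example outside $R_r$ lies in $h_E$ with probability at most $(n+1)/r$. So for every generator there is an $E$ for which it errs in round $r^2$ with probability at least $1-(n+1)/r$. Letting $r\to\infty$ gives $m^{\mathrm{obl}}(n+1,\delta)=\infty$ for all $\delta<1$.

At noise-level $n$, put $L:=\lceil(2n+1)/\delta\rceil$ and $d:=L^2+L+n$. Once $|S_t|\ge d$, the generator knows the component $r$ of the target $h_E$, since only that component contains more than $n$ of the examples. Let $U_t:=R_r\setminus S_t$. The generator applies the first applicable rule below.
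\begin{enumerate}
\item If $S_t$ contains at least $L$ points from the sets $A_B$ of this component, it chooses one of the first $L$ such points to arrive, uniformly at random and once and for all. It plays from the set $A_B$ containing that point.
\item If $|U_t|\le r$, it plays from $A_B$ for some $r$-set $B$ with $U_t\subseteq B\subseteq R_r$.
\item Otherwise, it outputs the first element of $U_t$ in a uniformly random order of $R_r$, which is drawn once.
\end{enumerate}
Rule 1 errs only if the chosen point is noisy, which has probability at most $n/L$. Rule 2 never errs: at most $n$ of the $n+1$ points of $E$ have appeared, so $U_t$ meets $E$.

If Rule 3 is used, then more than $L^2$ points of $S_t$ lie in $R_r$, so $r>L$. The sets $U_t$ from the rounds that use Rule 3 form a decreasing chain. This chain is independent of the random order, because the stream is fixed. If a point $e\in E$ is output in one of these rounds, then it comes first in the smallest member of the chain that contains it. That has probability at most $1/r<1/L$. A union bound over $E$ shows that the total probability of an error is at most $(2n+1)/L\le\delta$. Hence $m^{\mathrm{obl}}(n,\delta)\le d$.
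\end{proof}

\end{document}
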